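# Higher-Order Kernels for Conditional U-statistics in Fractional Intrinsic Dimension: an Arithmetic Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

*The fluctuations of Stute's conditional U-statistics are governed by the volume dimension $s$ of the covariate distribution, which need not be an integer. We ask whether, in fractional dimension, some kernel makes the bias small enough to reach the rate $n^{-\beta/(2\beta+s)}$ for smoothness $\beta>1$. For the usual nonnegative kernels the answer is no on every Ahlfors regular design: the rate is $n^{-1/(2+s)}$ even for linear regression functions. For signed kernels the answer depends on arithmetic. On two large classes of self-similar designs we construct smooth, compactly supported kernels that reproduce polynomials of any prescribed degree along a geometric sequence of bandwidths. If the logarithms of the contraction ratios are incommensurable, every smooth, compactly supported kernel has first-order bias at every small bandwidth. For translations in general position and strong contractions, this gives a necessary and sufficient condition. On the middle-third Cantor measure, the classical sinc kernel attains $n^{-\beta/(2\beta+s)}$ for all $\beta$, along triadic bandwidths. These gains cannot hold uniformly in bandwidth.*

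*Keywords.* Conditional U-statistics, volume dimension, higher-order kernels, self-similar measures, saturation.

## 1 Introduction

A conditional U-statistic estimates the mean of a function of several responses given their covariates. Conditional variances and conditional rank correlations are typical targets. Let $(X_i,Y_i)$ be independent and identically distributed, where $X_i\in\mathbb R^d$ has law $\mu$ (the design) with support $S$. Stute (1991) proposed to estimate

$$r^{(m)}(\varphi,\mathbf t)=\mathbb E\big(\varphi(Y_1,\dots,Y_m)\mid (X_1,\dots,X_m)=\mathbf t\big)$$

by

$$\widehat r^{(m)}_n(\varphi,\mathbf t;h)=\frac{\sum_{\mathbf i}\varphi(Y_{i_1},\dots,Y_{i_m})\prod_{j=1}^m K\big((t_j-X_{i_j})/h\big)}{\sum_{\mathbf i}\prod_{j=1}^m K\big((t_j-X_{i_j})/h\big)}.\tag{1.1}$$

The sums run over $m$-tuples of distinct indices in $\{1,\dots,n\}$, and any value may be assigned when the denominator vanishes. For $m=1$ this is the Nadaraya–Watson estimator.

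Dony and Mason (2008) proved that (1.1) is consistent uniformly in location and bandwidth. For density estimation, Kim et al. (2019) introduced the volume dimension

$$d_{\rm vol}=\sup\Big\{\nu\ge0:\ \limsup_{\delta\to0}\ \sup_{t\in S}\ \delta^{-\nu}\mu(B(t,\delta))<\infty\Big\},$$

where $B(t,\delta)$ is the open Euclidean ball. Bouzebda, El-hadjali and Ferfache (2023) bounded the random part of (1.1) in terms of $d_{\rm vol}$, for kernels that may change sign and decay slowly. Their treatment of the bias (Theorem 2.7 there) assumes a bounded Lebesgue density, which forces $d_{\rm vol}=d$. This leaves a natural question.

*When $d_{\rm vol}=s$ is not an integer, is there such a thing as a higher-order kernel? That is, can (1.1) reach $n^{-\beta/(2\beta+s)}$, the rate of Stone (1982) with $d$ replaced by $s$, for smoothness $\beta>1$?*

The results we know for local averages on fractal designs stop at $\beta=1$. See Kpotufe (2011) for nearest neighbours, and Schafgans and Zinde-Walsh (2026) for the Nadaraya–Watson estimator, whose bias they bound by $O(h)$ for differentiable regression functions. Higher smoothness has been exploited by local polynomials on manifolds (Bickel and Li, 2007) and by support vector machines on sets of small box dimension (Hamm and Steinwart, 2021).

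The bias of (1.1) for linear functions is a local centre of mass, which has been studied in geometric measure theory. Mattila and Preiss (1995) and Jaye, Nazarov and Tolsa (2018) showed, for radial weights, that suitable control of it over *all* scales forces integer dimension. See also Villa (2019). This suggests a negative answer. An estimator, however, needs only one bandwidth for each sample size, and those results do not concern a single scale.

Our purpose is to study the bias at individual bandwidths. We show that nonnegative kernels fail at every small bandwidth, that signed kernels can succeed to any order, and that on self-similar designs success requires commensurable contraction ratios. To our knowledge the results are new even for $m=1$.

Several ideas are borrowed. The half-space reduction in Section 6.1 goes back to Marstrand (1964) and Vihtilä (1996). The cancellation of polynomials by independent digits in Sections 6.2 and 6.7 is Prouhet's (1851). In Section 6.4, differentiating the centre of mass and taking a trace follows Mattila and Preiss (1995), and the use of renewal theory follows Lalley (1988).

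The paper is organized as follows. Section 2 states the main results. Section 3 treats the sinc kernel and gives examples. Section 4 concerns the bandwidth, and Section 5 records what remains open. The proofs are in Section 6, and the Appendix states the classical results they use.

## 2 Main Results

The first two assumptions are in force throughout.

**ASSUMPTION 1.** *The design is $s$-regular for some $s>0$:*
$$C_0^{-1}\delta^s\le\mu(B(t,\delta))\le C_0\delta^s,\qquad t\in S,\quad 0<\delta\le1.$$

Then $S$ is compact and $d_{\rm vol}=s$.

**ASSUMPTION 2.** *The kernel is Borel measurable, and $|K(u)|\le C_K(1+|u|)^{-\kappa}$ for some $\kappa>s$.*

Since (1.1) is a ratio, we do not normalize $K$. For $t\in S$, put

$$D_h(t)=\int K\Big(\frac{t-x}h\Big)\mu(dx),\qquad A_hf(t)=\frac1{D_h(t)}\int K\Big(\frac{t-x}h\Big)f(x)\,\mu(dx).$$

The usual centring of (1.1), the ratio of the expected numerator to the expected denominator, is $A_h^{\otimes m}r^{(m)}$. The bias for the identity function is the vector

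$$b_h(t)=\frac1{D_h(t)}\int (x-t)K\Big(\frac{t-x}h\Big)\mu(dx),$$

with the convention that $|b_h(t)|=\infty$ if $D_h(t)=0$. We use three terms.

- A set of bandwidths $\mathcal H\subset(0,1]$ is *stable* if $h^{-s}|D_h(t)|$ is bounded away from zero for $h\in\mathcal H$ and $t\in S$.
- $K$ is *exact to degree $N$* on $\mathcal H$ if $\mathcal H$ is stable and $A_hQ=Q$ on $S$ for all $h\in\mathcal H$ and all polynomials $Q$ of degree at most $N$.
- $K$ is *saturated* if there is $c>0$ such that
$$\mu\{t:|b_h(t)|\ge ch\}\ge c\qquad\text{for every }0<h\le c.\tag{2.1}$$

The first result requires neither symmetry nor continuity of the kernel.

**THEOREM 2.1.** *Suppose that $s$ is not an integer, that $\kappa>s+1$, that $K\ge0$, and that $K\ge a$ on $B(0,a)$ for some $a\in(0,1)$. Then $K$ is saturated.*

For signed kernels we turn to self-similar designs.

**ASSUMPTION 3.** *There are $q\ge2$ maps $f_i(x)=a_i+\rho_ix$, with $a_i\in\mathbb R^d$ and $0<\rho_i<1$, such that $S$ is the disjoint union of the sets $S_i=f_i(S)$, and*
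$$\sum_i\rho_i^s=1,\qquad \mu=\sum_i\rho_i^s\,\mu\circ f_i^{-1}.$$

Such a design is $s$-regular by Theorem 7.1. It is called *lattice* if all the quotients $\log\rho_i/\log\rho_k$ are rational.

We say that $a_1,\dots,a_q$ are in *general position* if the differences $a_i-a_k$, $i\ne k$, are pairwise distinct and any $q-1$ of the points span $\mathbb R^d$ affinely. When $q\ge d+2$, this holds for Lebesgue almost every choice of the points.

**THEOREM 2.2.** *Suppose that Assumption 3 holds together with one of the following conditions.*

*(a) $d=1$, all $\rho_i$ equal $\rho$, and $S-S$ contains no interval. The last requirement is automatic if $s<1/2$.*

*(b) The $a_i$ are in general position and $\rho_i=\rho^{n_i}$, where the $n_i$ are positive integers and $\rho\le\rho_0$. Here $\rho_0>0$ depends only on $a_1,\dots,a_q$.*

*Then for every $N\ge1$ there is a $C^\infty$ kernel with compact support that is exact to degree $N$ on $\{\rho^j:j\ge0\}$.*

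The opposite direction needs a little regularity.

**ASSUMPTION 4.** *$K$ is continuous with compact support. If $d\ge2$, it is also radial or of class $C^1$.*

**THEOREM 2.3.** *Under Assumptions 3 and 4, if the design is not lattice, then $K$ is saturated.*

We now pass to rates. With a signed kernel the ratio (1.1) need not be integrable, so we use the truncated risk

$$\mathcal R_n(h)^2=\mathbb E\int\min\big\{1,\ |\widehat r_n^{(m)}(\varphi,\mathbf t;h)-r^{(m)}(\varphi,\mathbf t)|^2\big\}\,\mu^{\otimes m}(d\mathbf t).$$

By the *linear model* we mean $Y=X+\zeta$, where $\zeta$ is uniform on $\{-1,1\}^d$ and independent of $X$, together with $\varphi(y_1,\dots,y_m)=y_1$. The estimator is applied coordinatewise, and $r^{(m)}(\varphi,\mathbf t)=t_1$.

We write $\mathcal C^\beta$ for the functions with bounded derivatives up to order $\lceil\beta\rceil-1$, those of top order being Hölder with exponent $\beta-\lceil\beta\rceil+1$. Constants never depend on $n$, $h$ or the location.

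**PROPOSITION 2.4.** *Let $\mathcal H$ be stable, let $\varphi(Y_1,\dots,Y_m)$ be bounded, and put $v=(nh^s)^{-1/2}$. For $h\in\mathcal H$ with $v$ sufficiently small,*
$$\mathcal R_n(h)\le Cv+\sup_{S^m}\big|A_h^{\otimes m}r^{(m)}-r^{(m)}\big|.$$
*In the linear model, also $\mathcal R_n(h)\ge c\,\big(v+\|b_h\|_{L^2(\mu)}\big)$.*

**COROLLARY 2.5.** *Let $m\ge1$.*

*(i) Let $K$ be given by Theorem 2.2, let $\varphi$ be bounded, and let $r^{(m)}\in\mathcal C^\beta$ with $0<\beta\le N+1$. If $h_n$ is the largest power of $\rho$ not exceeding $n^{-1/(2\beta+s)}$, then*
$$\mathcal R_n(h_n)\le Cn^{-\beta/(2\beta+s)}.\tag{2.2}$$

*(ii) Let $K$ be saturated and $\mathcal H$ stable. There are $c,C>0$ such that, in the linear model, every $h\in\mathcal H$ with $Cn^{-1/s}\le h\le c$ satisfies*
$$\mathcal R_n(h)\ge c\big(h+(nh^s)^{-1/2}\big)\ge c\,n^{-1/(2+s)}.\tag{2.3}$$

Combining the two directions gives the dichotomy of the title.

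**COROLLARY 2.6.** *Fix $a_1,\dots,a_q$ in general position and exponents $\alpha_1,\dots,\alpha_q>0$. For all sufficiently small $\theta$, the design with ratios $\rho_i=\theta^{\alpha_i}$ has the following property.*

- *If all $\alpha_i/\alpha_k$ are rational, then for every $\beta$ some $C^\infty$ kernel with compact support attains (2.2).*
- *Otherwise, every kernel satisfying Assumption 4 is saturated, and (2.3) applies to it.*

**REMARK 2.7.** For the kernels of Theorem 2.1, the set $(0,1]$ is stable and Lipschitz functions have bias $O(h)$. So (2.3) is the exact order of the risk. For comparison, a compactly supported nonnegative radial kernel has bias $O(h^2)$ under the uniform law on a $k$-sphere, which gives the rate $n^{-2/(4+k)}$. The two exponents agree when $k=2s$. For the usual kernels, a fractal therefore costs as much as a smooth design of twice its dimension.

**REMARK 2.8.** The kernels of Theorem 2.2 depend on the design and on $N$. They do not depend on $n$, $m$, $\varphi$ or the conditional law of the responses.

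## 3 Extension to the Sinc Kernel

The middle-third Cantor measure is the law of $\sum_{i\ge1}2\epsilon_i3^{-i}$, where the $\epsilon_i$ are independent and uniform on $\{0,1\}$. It has $s=\log2/\log3$ and $S-S=[-1,1]$, so Theorem 2.2 does not cover it. Here one familiar kernel works for all orders at once.

**THEOREM 3.1.** *Let $\mu$ be the middle-third Cantor measure and let $K(u)=\sin(\pi u/2)/u$. For $h=3^{-j}$, $j\ge1$, the following hold on $S$.*

*(i) $D_h\ge\frac3{14}h^s$.*

*(ii) $A_hQ=Q$ for every polynomial $Q$ of degree at most $j$.*

*(iii) $|A_hf-f|\le C_\beta\|f\|_{\mathcal C^\beta}h^\beta$ for every $\beta>0$.*

*Consequently (2.2) holds, with $\rho=1/3$, for all $m$ and $\beta$, whenever $\varphi$ is bounded and $r^{(m)}\in\mathcal C^\beta$.*

This kernel is not Lebesgue integrable, but it satisfies Assumption 2 because $s<1$.

### 3.1. Examples of Designs

**EXAMPLE 3.2.** Take the digits $0,1,\dots,q-1$ and a common ratio $\rho<1/(2q-1)$. Then $S-S$ is a union of $2q-1$ copies of itself scaled by $\rho$, so it is Lebesgue null and Theorem 2.2(a) applies. The dimension $\log q/\log(1/\rho)$ takes every value in $(0,1)$. Product kernels are exact for product designs. Hence for every $s\in(0,d)$, some $s$-regular design in $\mathbb R^d$ has exact kernels of every degree.

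**EXAMPLE 3.3.** Consider the maps $x/100$, $1+x/100$ and $3+\rho_3x$. The digits are in general position, and $\rho_0=1/100$ meets the requirements of Section 6.3. If $\rho_3=100^{-k}$ for an integer $k\ge1$, all the rates (2.2) are attained. If $\rho_3=1/101$, every continuous kernel with compact support is saturated.

## 4 The Choice of Bandwidth

Uniform in bandwidth theorems allow $h$ to be selected anywhere in a long interval. On a self-similar design, this freedom is incompatible with bias reduction.

**PROPOSITION 4.1.** *Under Assumptions 3 and 4, there are $c>0$ and $\Lambda>1$ such that, for all small $h$, some $h'\in[h,\Lambda h]$ satisfies $\mu\{|b_{h'}|\ge ch'\}\ge c$.*

The sinc kernel is even more sensitive. In the setting of Theorem 3.1, $b_h\equiv0$ for $h=3^{-j}$. Now take $h=3^{-j}/4$. Since $3^jX$ has the law of $X$ modulo one,

$$D_h(t)\,b_h(t)=h\,\sin(2\pi3^jt)\prod_{i\ge1}\cos(2\pi3^{-i}).$$

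The product is nonzero and $|D_h|\le Ch^s$, so $\sup_S|b_h|\ge ch^{1-s}$. A bandwidth selector for these kernels should therefore be confined to the geometric grid.

## 5 Concluding Remarks and Future Works

The volume dimension determines the size of the fluctuations of (1.1) on a regular design, but it does not determine the attainable rate. We have shown that the lattice condition is necessary for bias reduction under Assumptions 3 and 4. We have shown that it is sufficient only for the classes in Theorem 2.2. We do not know whether every lattice design has exact kernels of all degrees. The first open case is the symmetric Cantor measure with ratio in $(1/3,1/2)$.

## 6 Mathematical Developments

Summing over dyadic annuli gives, for $t\in S$ and $R\ge1$,

$$\int\Big|K\Big(\frac{t-x}h\Big)\Big|\mu(dx)\le Ch^s,\qquad\int_{|t-x|\ge Rh}\Big|K\Big(\frac{t-x}h\Big)\Big|\mu(dx)\le CR^{s-\kappa}h^s.\tag{6.1}$$

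Under Assumption 3, for a word $w=i_1\cdots i_l$ we write $f_w=f_{i_1}\circ\cdots\circ f_{i_l}$ and $\rho_w=\rho_{i_1}\cdots\rho_{i_l}$, and we call $S_w=f_w(S)$ a cylinder. Let $g=\min_{i\ne k}\operatorname{dist}(S_i,S_k)$, so that $\operatorname{dist}(S_w,S\setminus S_w)\ge g\rho_w$. If $K$ vanishes outside $B(0,g/h)$, then for $t\in S$ and any continuous $\phi$,

$$\int K\Big(\frac{f_w(t)-x}{\rho_wh}\Big)\phi(x)\,\mu(dx)=\rho_w^s\int K\Big(\frac{t-x}h\Big)\phi(f_w(x))\,\mu(dx).\tag{6.2}$$

### 6.1. Proof of Theorem 2.1

Let $\mathcal M$ be the class of nonzero Radon measures $\nu$ on $\mathbb R^d$ with the following properties at every $y\in\operatorname{supp}\nu$.

(M1) $\nu(B(y,\delta))\le C_0\delta^s$ for all $\delta>0$, and $\nu(B(y,\delta))\ge C_0^{-1}\delta^s$ for $\delta\le a$.

(M2) There is a measure $\omega_y$ such that
$$a\mathbf 1_{B(y,a)}\,\nu\le\omega_y\le C_K(1+|\cdot-y|)^{-\kappa}\,\nu,\qquad\int(z-y)\,\omega_y(dz)=0.$$

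We show that the failure of (2.1) produces an element of $\mathcal M$, and then that $\mathcal M$ is empty.

*Step 1: compactness.* Suppose that measures $\nu_j$ satisfy (M1) and that $0\in\operatorname{supp}\nu_j$. A subsequence converges vaguely to a measure $\nu$ that satisfies (M1) and has $0$ in its support. Each $y\in\operatorname{supp}\nu$ is a limit of points $y_j\in\operatorname{supp}\nu_j$.

Suppose that the $y_j$ can be chosen with measures $\omega_j$ that obey the two bounds in (M2) relative to $(\nu_j,y_j)$, and such that $\int(z-y_j)\,\omega_j(dz)\to0$. Any vague limit point of $(\omega_j)$ obeys the bounds relative to $(\nu,y)$. Its first moment about $y$ is zero, because
$$\int_{|z-y_j|>R}|z-y_j|\,\omega_j(dz)\le CR^{s+1-\kappa}$$
uniformly in $j$. If this can be done for every $y$, then $\nu\in\mathcal M$.

*Step 2: blow-up.* If (2.1) fails, there are $h_j\le1/j$ such that $G_j=\{t\in S:|b_{h_j}(t)|\ge h_j/j\}$ has measure less than $1/j$. Put $R_j=j^{1/(2s)}$. By Fubini's theorem,
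$$\int\mu\big(G_j\cap B(t,R_jh_j)\big)\,\mu(dt)\le C_0j^{-1/2}h_j^s.$$
Choose $t_j\in S$ at which the integrand is at most the right side, and put $\nu_j(E)=h_j^{-s}\mu(t_j+h_jE)$. Pass to a vague limit $\nu$.

On each bounded set, the $\nu_j$-mass of $(G_j-t_j)/h_j$ tends to zero. Every $y\in\operatorname{supp}\nu$ is therefore a limit of points $y_j=(x_j-t_j)/h_j$ with $x_j\in S\setminus G_j$. Step 1 applies with $\omega_j=K(y_j-\cdot)\,\nu_j$, and so $\nu\in\mathcal M$.

*Step 3: $\mathcal M$ is empty.* Otherwise, choose $\nu\in\mathcal M$ whose support $Z$ has an affine hull $V$ of least dimension $k$. Translate so that $0\in Z$. The upper bound in (M1) gives $k\ge s$, and hence $k>s$.

If every point of $V$ were within a fixed distance of $Z$, the lower bound in (M1) would give $\nu(B(0,R))\ge cR^k$ for large $R$, contradicting the upper bound. So there are $p_j\in V$ with $\ell_j=\operatorname{dist}(p_j,Z)\to\infty$. Let $y_j\in Z$ be nearest to $p_j$, and put $e_j=(y_j-p_j)/\ell_j$. For $z\in Z-y_j$ we have $|z+\ell_je_j|\ge\ell_j$, that is,
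$$z\cdot e_j\ge-|z|^2/(2\ell_j).$$
Along a subsequence, $e_j\to e$, and by Step 1 the translates $\nu(y_j+\cdot)$ converge to some $\nu'\in\mathcal M$. Its support contains $0$ and lies in $\{z\in V:z\cdot e\ge0\}$.

Let $W=V\cap e^\perp$ and $y\in W\cap\operatorname{supp}\nu'$. By (M2), $\int z\cdot e\;\omega_y(dz)=0$, so $\omega_y$ is carried by $W$. The lower bound on $\omega_y$ then gives $\nu'(B(y,a)\setminus W)=0$. Thus $\nu'|_W$ is nonzero and satisfies (M1) and (M2). Since $\dim W=k-1$, this contradicts the choice of $k$. ∎

### 6.2. Proof of Theorem 2.2: Equal Ratios

Put $\Delta=S-S$. This compact set is covered by $O(\delta^{-2s})$ intervals of length $\delta$, so it contains no interval when $s<1/2$. In general it is nowhere dense by hypothesis.

After a translation, $0=a_1<\dots<a_q$. Then $\mu$ is the law of $X=\sum_{i\ge0}\rho^i\xi_i$, where the $\xi_i$ are independent and uniform on the digits. Let $\sigma_i$ be the law of $\rho^i\xi_i$.

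**LEMMA 6.1.** *For each $N$ there are finitely supported signed measures $\chi_1,\dots,\chi_N$ and distinct indices $i_1,\dots,i_N$ such that:*

*(i) $\chi=\chi_1*\dots*\chi_N$ has $\chi\{0\}=1$, and $\sum_l\operatorname{supp}\chi_l\subset(-g,g)$;*

*(ii) each set $E_l=\operatorname{supp}(\chi_l*\sigma_{i_l})+\sum_{l'\ne l}\operatorname{supp}\chi_{l'}$ is disjoint from $\Delta$.*

*Proof.* We use induction, starting from $\chi=\delta_0$ for $N=0$. Suppose that $N-1$ factors have been chosen, and let $\Gamma$ be the sum of their supports. Take $\varepsilon>0$ smaller than the distances from the existing sets $E_l$ to $\Delta$, from $\Gamma\setminus\{0\}$ to $0$, and from $\Gamma$ to $\pm g$. Any new factor supported in $(-\varepsilon,\varepsilon)$ with unit mass at $0$ preserves (i) and the existing conditions in (ii).

The set $\Delta-\Gamma$ is closed and nowhere dense. Choose open intervals $I_-\subset(-\varepsilon,0)$ and $I_+\subset(0,\varepsilon)$ disjoint from it, with midpoints $c_\pm$. Choose a new index $i_N$ so large that $\ell=\rho^{i_N}a_q$ is less than half the length of each interval. Write
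$$q\sigma_{i_N}=\delta_0+\sigma'=\delta_\ell*(\delta_0+\sigma''),$$
where $\sigma'$ is supported in $(0,\ell]$ and $\sigma''$ in $[-\ell,0)$. The signed measure
$$\tau=\sum_{k\ge0}(-\sigma')^{*k}-\delta_{-\ell}*\sum_{k\ge0}(-\sigma'')^{*k}$$
has finitely many atoms in each bounded interval, and $\tau\{0\}=1$. It is the difference of two convolution inverses of $q\sigma_{i_N}$, so $\tau*\sigma_{i_N}=0$.

Let $\chi_N$ be the restriction of $\tau$ to $[c_-,c_+]$. Then $\chi_N*\sigma_{i_N}$ is supported in $[c_-,c_-+\ell]\cup[c_+,c_++\ell]$. This set misses $\Delta-\Gamma$, so $E_N$ misses $\Delta$. ∎

Let $\eta_0=\min_l\operatorname{dist}(E_l,\Delta)>0$. We claim that

$$\operatorname{dist}\big(\operatorname{supp}(\chi*(Q\mu)),\,S\big)\ge\eta_0\qquad\text{whenever }\deg Q<N.\tag{6.3}$$

Write $X=Z_0+Z_1+\dots+Z_N$, where $Z_l=\rho^{i_l}\xi_{i_l}$ for $l\ge1$, and expand $Q(X)$ into monomials in these independent variables. Each monomial omits some $Z_l$ with $l\ge1$. Its contribution to $Q\mu$ is then $\sigma_{i_l}*\omega$, where $\omega$ is a signed measure carried by the support of $X-Z_l$. That support lies in $S$, because $0$ is a digit. Hence $\chi*\sigma_{i_l}*\omega$ is supported in $E_l+S$, which proves (6.3).

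Take $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1/2,1/2]$. Put $\phi_\eta(u)=u\,\psi(u/\eta)$ and define

$$K(u)=\frac{(\chi*\phi_\eta)(u)}u=\psi\Big(\frac u\eta\Big)+\sum_{z\ne0}\chi\{z\}\,\frac{u-z}u\,\psi\Big(\frac{u-z}\eta\Big).$$

For small $\eta<\eta_0$, this is a smooth function supported in $(-g,g)$. Let $t\in S$ and $1\le l\le N$. By (6.3) with $Q(x)=(t-x)^{l-1}$,
$$\int(t-x)^lK(t-x)\,\mu(dx)=\big(\phi_\eta*\chi*(Q\mu)\big)(t)=0.$$

Each term with $z\ne0$ in the definition of $K$ is $O(\eta)$ and is supported in an interval of length $2\eta$. Assumption 1 therefore gives $D_1\ge c\eta^s-C\eta^{1+s}$ on $S$, with constants independent of $\eta$. Fix $\eta$ so small that this bound is positive. Then $K$ is exact to degree $N$ at $h=1$. Applying (6.2) to the words of length $j$ gives exactness on $\{\rho^j:j\ge0\}$. ∎

### 6.3. Proof of Theorem 2.2: General Position

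Let $\bar a=\max_i|a_i|$. For $\rho\le1/2$, the set $S_i-S_k$ lies within $4\bar a\rho$ of $a_i-a_k$. General position allows us to choose $\rho_0\le1/2$, depending only on the $a_i$, so that the following hold for $\rho\le\rho_0$.

(P1) The compact sets $\rho^T(S_i-S_k)$, with $T\in\mathbb Z$ and $i\ne k$, are pairwise disjoint.

(P2) For every unit vector $e$, any $q-1$ indices include two, $k$ and $k'$, with $|e\cdot(a_k-a_{k'})|\ge8\bar a\rho$.

Put $\Delta_0=\bigcup_{i\ne k}(S_i-S_k)$ and $\Delta_\infty=\{0\}\cup\bigcup_{T\in\mathbb Z}\rho^T\Delta_0$. The set $\Delta_\infty$ is closed and contains $S-S$, and $\Delta_0$ is relatively open in it.

Say that $t\in S$ *shows the digit $i$ at time $T$* if $t\in S_{wi}$ for a word $w$ with $\rho_w=\rho^T$. Two distinct points $t,t'$ *split at time $T$* if their longest common prefix $w$ has $\rho_w=\rho^T$. In that case $t-t'\in\rho^T(S_i-S_k)$, where $i$ and $k$ are the digits they show at time $T$. By (P1), the vector $t-t'$ determines $T$, $i$ and $k$.

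For $J\ge1$, let $C_J(t)$ be the largest cylinder $S_w\ni t$ with $\rho_w\le\rho^J$. These cylinders partition $S$. Their ratios take at most $n_*=\max_in_i$ values.

Fix $t\in S$, and let $P_t$ be the set of $x\in S$ that never show the same digit as $t$ at the same time.

*Step 1: certain differences identify their cylinders.* Let $x\in P_t$, $t^*\in C_J(t)$ and $x^*\in C_J(x)$. We claim that

$$t',x'\in S,\quad t'-x'=t^*-x^*\quad\Longrightarrow\quad t'\in C_J(t),\quad x'\in C_J(x).\tag{6.4}$$

Indeed, $t^*-t'=x^*-x'$. If this vector is nonzero, the two pairs split at the same time $T$, and $t^*$ and $x^*$ show the same digit at that time. Since $x\in P_t$, this forces $T\ge J$, and (6.4) follows.

*Step 2: no nonzero polynomial vanishes on $P_t$.* Suppose that $Q$ is such a polynomial, of least degree. Let $x\in P_t$ and let $w$ be a prefix of $x$. At most one digit is forbidden at each step. So for $q-1$ values of $k$ there is a point $x_k\in P_t\cap S_{wk}$.

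By Taylor's formula, $\nabla Q(x)\cdot(x_k-x_{k'})/\rho_w\to0$ as the length of $w$ grows. The vector $(x_k-x_{k'})/\rho_w$ is within $4\bar a\rho$ of $a_k-a_{k'}$, so (P2) gives $\nabla Q(x)=0$. Thus the partial derivatives of $Q$ vanish on $P_t$. By minimality they are zero, so $Q$ is a nonzero constant, which is absurd.

*Step 3: interpolation nodes.* For each $J$, sort the cylinders $S_w=C_J(x)$, $x\in P_t$, into at most $n_*$ classes according to the value of $\rho_w$. For some $J$ and some class, no nonzero polynomial of degree at most $N$ vanishes at all the points $f_w(0)$ of the class. Otherwise, multiply one such polynomial from each class, normalize the product, and let $J\to\infty$. A limit point would be a nonzero polynomial of degree at most $Nn_*$ vanishing on $P_t$, contrary to Step 2.

From this class, with common ratio $\rho^T$, select words $w_1,\dots,w_M$, where $M=\binom{N+d}d$, whose points $z_i=f_{w_i}(0)$ are unisolvent for degree $N$. Their Lagrange polynomials $L_i$ satisfy $\sum_iL_i(z)Q(z_i)=Q(z)$ whenever $\deg Q\le N$.

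*Step 4: a kernel for one cylinder.* Put $E=C_J(t)$. The compact sets $E-S_{w_i}$ lie in $\Delta_0$. By (6.4), each is disjoint from the difference set of every other pair of cylinders in the $J$th partition. They are therefore at positive distance from each other and from the rest of $\Delta_\infty$. Choose $K_E\in C_c^\infty$ with
$$K_E(u)=\rho^{-Ts}L_i(u+z_i)\quad\text{on }E-S_{w_i},$$
and with $K_E=0$ on the rest of $\Delta_\infty$.

Let $\deg Q\le N$. For $t'\in E$, use (6.4) and substitute $x=z_i+\rho^Ty$ on $S_{w_i}$. This gives
$$\int K_E(t'-x)Q(x)\,\mu(dx)=\int\sum_iL_i(t'-\rho^Ty)\,Q(z_i+\rho^Ty)\,\mu(dy)=Q(t'),$$
by Lagrange's formula for $Q(\cdot+\rho^Ty)$. For $t'\in S\setminus E$ the integral is zero, again by (6.4).

*Step 5: assembly.* Cylinders are relatively open in $S$, and any two are nested or disjoint. So finitely many disjoint cylinders $E$ of the above kind cover $S$. The sum $K_0$ of their kernels vanishes on $\Delta_\infty\setminus\Delta_0$ and satisfies
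$$\int K_0(t-x)Q(x)\,\mu(dx)=Q(t),\qquad t\in S,\quad\deg Q\le N.$$

For $t,x\in S$ and $T\ge0$, the value $K_0(\rho^{-T}(t-x))$ is zero unless $t$ and $x$ split at time $T$. By self-similarity, $\int K_0(\rho^{-T}(t-x))Q(x)\,\mu(dx)$ therefore equals $\rho^{Ts}Q(t)$ if $t$ shows a digit at time $T$, and zero otherwise.

Every $t$ shows a digit at least once in any $n_*$ consecutive nonnegative times. Hence
$$K(u)=\sum_{l=0}^{n_*-1}K_0(\rho^{-l}u)$$
satisfies $D_h\ge\rho^{n_*s}h^s$ and $A_hQ=Q$ on $S$ for every $h=\rho^j$. ∎

### 6.4. Proof of Theorem 2.3 and Proposition 4.1

Choose $h_*$ so that $K$ is supported in $B(0,g/h_*)$, and put
$$F_h(t)=\int\frac{t-x}h\,K\Big(\frac{t-x}h\Big)\mu(dx),$$
so that $b_h=-hF_h/D_h$.

**LEMMA 6.2.** *If $F_h=0$ on $S$ for all $h\le h_*$, then $D_h=0$ on $S$ for all $h\le h_*$.*

*Proof.* Let $V$ be the linear span of $S-S$, and let $k=\dim V$. A small $\varepsilon$-neighbourhood of $S$ in its affine hull compactly contains its $q$ images under the $f_i$, and these images are disjoint. Comparing volumes gives $\sum_i\rho_i^k<1$. Thus $k>s$.

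Suppose first that $K$ is $C^1$. Let $t,y,y'\in S$. As $w$ runs through the prefixes of $t$,
$$0=\rho_w^{-1}\big(F_h(f_w(y))-F_h(f_w(y'))\big)\longrightarrow\nabla F_h(t)(y-y').$$
So the derivative of $F_h$ at $t$ vanishes on $V$. Take its trace on $V$. Since $u=(t-x)/h$ belongs to $V$, we obtain
$$0=\int\big(kK(u)+u\cdot\nabla K(u)\big)\,\mu(dx)=kD_h(t)-h\,\partial_hD_h(t).$$
Hence $D_h(t)=\gamma(t)h^k$ for $h\le h_*$, with $\gamma$ bounded on $S$. By (6.2), $\gamma(f_1(t))=\rho_1^{s-k}\gamma(t)$. As $\rho_1^{s-k}>1$, boundedness forces $\gamma=0$.

If $K$ is only continuous, and is radial or $d=1$, consider
$$K_\varepsilon(u)=\varepsilon^{-1}\int_1^{1+\varepsilon}K(\lambda u)\,d\lambda.$$
This kernel also satisfies the hypothesis of the lemma. It is $C^1$ away from the origin, and $|u||\nabla K_\varepsilon(u)|\to0$ as $u\to0$. Thus $uK_\varepsilon(u)$ is $C^1$ everywhere, and the argument above applies. Now let $\varepsilon\to0$. ∎

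It follows that there are a nonempty relatively open set $U\subset S$, numbers $0<h_1<h_2\le h_*$ and $c>0$ such that
$$|b_h(t)|\ge ch\qquad\text{for }t\in U,\quad h_1\le h\le h_2.$$
Indeed, if $F_h(t)\ne0$ for some $t\in S$ and $h\le h_*$, this follows by continuity. Otherwise Lemma 6.2 gives $|b_h|=\infty$ throughout. We may assume that $\lambda=h_2/h_1$ is less than $1/\max_i\rho_i$.

By (6.2), $|b_h|\ge ch$ on $f_w(U)$ whenever $h/\rho_w\in[h_1,h_2]$. For fixed $h$, none of these words is a prefix of another. Therefore
$$\mu\{|b_h|\ge ch\}\ge\mu(U)\,Z(h),\qquad Z(h)=\sum_{w:\ h/\rho_w\in[h_1,h_2]}\rho_w^s.$$

Consider the random walk from $0$ whose steps equal $\log(1/\rho_i)$ with probability $\rho_i^s$. Then $Z(h)$ is its expected number of visits to $[\log(h_1/h),\log(h_2/h)]$, an interval of length $\log\lambda$. If the design is not lattice, Theorem 7.2 shows that $Z(h)$ has a positive limit as $h\to0$. This proves Theorem 2.3.

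In general, choose an integer $M$ with $M\log\lambda>\max_i\log(1/\rho_i)$. For small $h$, the intervals belonging to $h,\lambda h,\dots,\lambda^{M-1}h$ lie in $(0,\infty)$. They are adjacent, and the walk cannot jump over their union. So one of these bandwidths has $Z\ge1/M$. This proves Proposition 4.1. ∎

### 6.5. Proof of Proposition 2.4

Put $k_t(x)=K((t-x)/h)/D_h(t)$. By stability and (6.1),
$$\int k_t\,d\mu=1,\qquad\int|k_t|\,d\mu\le C,\qquad|k_t|\le Ch^{-s}.$$
Fix $\mathbf t\in S^m$. For a bounded function $\phi$ of $m$ observations, let $U(\phi)$ be the U-statistic with kernel $\phi\prod_jk_{t_j}(x_j)$.

Two of its terms that share exactly $l\ge1$ indices have covariance $O(\|\phi\|_\infty^2h^{-sl})$, and such pairs form a proportion $O(n^{-l})$ of all pairs. Hence, for $v\le1$,

$$\operatorname{Var}U(\phi)\le C\|\phi\|_\infty^2v^2.\tag{6.5}$$

The estimator equals $U(\varphi)/U(1)$. We have $\mathbb EU(1)=1$, and $\bar r=\mathbb EU(\varphi)=A_h^{\otimes m}r^{(m)}(\mathbf t)$ is bounded. By (6.5), the event $\{U(1)<1/2\}$ has probability at most $Cv^2$. Outside it,
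$$|\widehat r_n^{(m)}-\bar r|\le2|U(\varphi-\bar r)|,$$
and $U(\varphi-\bar r)$ is centred. A second use of (6.5) gives the upper bound.

Now consider the linear model. By (6.1), fix $R$ such that $\int_{|x-t|\ge Rh}|k_t|\,d\mu\le1/4$ for all $t\in S$. Let $I=\{i:|X_i-t_1|<Rh\}$. For small $v$ and a large constant $C$, (6.5) and Markov's inequality show that the following hold together with probability at least $1/2$:
$$\tfrac12\le U(1)\le2,\qquad U\big(\mathbf 1\{|x_1-t_1|<Rh\}\big)\ge\tfrac12,$$
$$|I|\le Cnh^s,\qquad\big|U\big(x_1-t_1-b_h(t_1)\big)\big|\le Cv.$$

This event depends only on the covariates. On it, $\widehat r_n^{(m)}=\sum_iW_iY_i$ with weights that depend only on the covariates, and $\sum_{i\in I}W_i\ge1/4$. The Cauchy–Schwarz inequality gives $\sum_iW_i^2\ge cv^2$. Also,
$$\Big|\sum_iW_iX_i-t_1\Big|\ge|b_h(t_1)|-2Cv.$$
Given the covariates, the error therefore has second moment
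$$\Big|\sum_iW_iX_i-t_1\Big|^2+d\sum_iW_i^2\ge c\big(v^2+|b_h(t_1)|^2\big).$$

The error is a constant plus a Rademacher sum, so its fourth moment is at most $C$ times the square of its second moment. Since $v$ and $b_h$ are bounded, Theorem 7.3 gives the same lower bound, with a smaller $c$, for the truncated loss. Integrating over the covariates and over $\mathbf t$ completes the proof. ∎

### 6.6. Proof of Corollaries 2.5 and 2.6

On a stable set of bandwidths, the operators $A_h$ are uniformly bounded for the supremum norm on $S$. Moreover,

$$A_h^{\otimes m}-\mathrm{Id}=\sum_{j=1}^mA_h^{\otimes(j-1)}\otimes(A_h-\mathrm{Id})\otimes\mathrm{Id}^{\otimes(m-j)}.\tag{6.6}$$

In case (i), subtracting the Taylor polynomial at $t$ gives $|A_hf(t)-f(t)|\le C\|f\|_{\mathcal C^\beta}h^\beta$. By (6.6) and Proposition 2.4, $\mathcal R_n(h)\le C(v+h^\beta)$, which yields (2.2).

In case (ii), (2.1) gives $\|b_h\|_{L^2(\mu)}\ge ch$, and Proposition 2.4 yields (2.3).

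For Corollary 2.6, Assumption 3 holds once $\theta$ is small. In the rational case, write $\alpha_i=\alpha n_i$ with positive integers $n_i$, and apply Theorem 2.2(b) with $\rho=\theta^\alpha\le\rho_0$. In the other case apply Theorem 2.3. ∎

### 6.7. Proof of Theorem 3.1

Write $x=\sum_i2\epsilon_i3^{-i}$ and $h=3^{-j}$, so that $h^s=2^{-j}$. Changing any digit $\epsilon_i$ with $i\le j$ reverses the sign of
$$\Sigma(x)=\sin\big(\pi(t-x)/(2h)\big).$$

Let $E$ be a cylinder of length $3^Nh$, where $1\le N\le j$. On $E$, the digits $\epsilon_{j-N+1},\dots,\epsilon_j$ are independent and uniform. Each monomial in the expansion of a polynomial of degree less than $N$ omits one of them. Hence

$$\int_EQ(x)\Sigma(x)\,\mu(dx)=0\qquad\text{if }\deg Q<N.\tag{6.7}$$

*(i)* Put $u=(t-x)/h$. Split $S$ into the cylinder of length $h$ containing $t$ and the sets $E_0,\dots,E_{j-1}$, where $E_l$ is the sibling of the cylinder of length $3^lh$ containing $t$. Then $\mu(E_l)=2^{l-j}$, and $|u|\ge3^l$ on $E_l$.

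On the cylinder containing $t$ we have $|u|\le1$, so $K(u)\ge1$. On $E_0$ we use the global bound $K\ge-1/2$. For $l\ge1$, pair each $x\in E_l$ having $\epsilon_j=0$ with $x+2h\in E_l$. Then
$$|K(u)+K(u-2)|\le\Big|\frac1u-\frac1{u-2}\Big|\le2\cdot9^{-l}.$$
Therefore
$$D_h(t)\ge2^{-j}\Big(1-\frac12-\sum_{l\ge1}(2/9)^l\Big)=\frac3{14}\,h^s.$$

*(ii)* We have
$$(Q(x)-Q(t))\,K\Big(\frac{t-x}h\Big)=h\,\frac{Q(x)-Q(t)}{t-x}\,\Sigma(x).$$
The quotient is a polynomial of degree less than $j$. Apply (6.7) with $N=j$.

*(iii)* Let $N=\lceil\beta\rceil$. Since the $A_h$ are uniformly bounded, we may assume that $j\ge N$. Normalize so that $\|f\|_{\mathcal C^\beta}\le1$. By (ii), we may replace $f$ by the remainder $e$ of its Taylor expansion of degree $N-1$ at $t$. It satisfies $|e^{(k)}(x)|\le C|x-t|^{\beta-k}$ for $k\le N-1$.

Partition $S$ into cylinders $E$ of length $H=3^Nh$. A cylinder within distance $H$ of $t$ contributes at most $Ch^\beta\mu(E)$ in absolute value to $\int e(x)K((t-x)/h)\,\mu(dx)$.

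Suppose instead that $E$ is at distance $R>H$ from $t$. By Leibniz's rule, the $(N-1)$th derivative of $e(x)/(t-x)$ has Hölder seminorm at most $C/R$ on the convex hull of $E$, for the exponent $\beta-N+1$. So on $E$, the function $e(x)/(t-x)$ is within $CH^\beta/R$ of a polynomial of degree less than $N$. By (6.7), the contribution of $E$ is at most $Ch^{\beta+1}\mu(E)/R$.

Summing over the cylinders and using $s<1$,
$$\Big|\int e(x)K\Big(\frac{t-x}h\Big)\mu(dx)\Big|\le Ch^\beta\int\min\Big\{1,\frac h{|t-x|}\Big\}\,\mu(dx)\le Ch^{\beta+s}.$$
Dividing by $D_h(t)$ proves (iii). The final assertion follows from (6.6) and Proposition 2.4. ∎

## References

BICKEL, P. J. and LI, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes Monogr. Ser.* **54**, 177–186.

BLACKWELL, D. (1948). A renewal theorem. *Duke Math. J.* **15**, 145–150.

BOUZEBDA, S., EL-HADJALI, T. and FERFACHE, A. A. (2023). Uniform in bandwidth consistency of conditional U-statistics adaptive to intrinsic dimension in presence of censored data. *Sankhyā A* **85**, 1548–1606.

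DONY, J. and MASON, D. M. (2008). Uniform in bandwidth consistency of conditional U-statistics. *Bernoulli* **14**, 1108–1133.

HAMM, T. and STEINWART, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Stat.* **49**, 3153–3180.

HUTCHINSON, J. E. (1981). Fractals and self-similarity. *Indiana Univ. Math. J.* **30**, 713–747.

JAYE, B., NAZAROV, F. and TOLSA, X. (2018). The measures with an associated square function operator bounded in $L^2$. *Adv. Math.* **339**, 60–112.

KIM, J., SHIN, J., RINALDO, A. and WASSERMAN, L. (2019). Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension. *Proc. Mach. Learn. Res.* **97**, 3398–3407.

KPOTUFE, S. (2011). k-NN regression adapts to local intrinsic dimension. *Adv. Neural Inf. Process. Syst.* **24**.

LALLEY, S. P. (1988). The packing and covering functions of some self-similar fractals. *Indiana Univ. Math. J.* **37**, 699–710.

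MARSTRAND, J. M. (1964). The $(\varphi,s)$ regular subsets of $n$-space. *Trans. Am. Math. Soc.* **113**, 369–392.

MATTILA, P. and PREISS, D. (1995). Rectifiable measures in $\mathbb R^n$ and existence of principal values for singular integrals. *J. London Math. Soc.* **52**, 482–496.

PROUHET, E. (1851). Mémoire sur quelques relations entre les puissances des nombres. *C. R. Acad. Sci. Paris* **33**, 225.

SCHAFGANS, M. and ZINDE-WALSH, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Stat.* **10**, 1040–1053.

STUTE, W. (1991). Conditional U-statistics. *Ann. Probab.* **19**, 812–825.

VIHTILÄ, M. (1996). The boundedness of Riesz $s$-transforms of measures in $\mathbb R^n$. *Proc. Am. Math. Soc.* **124**, 3797–3804.

VILLA, M. (2019). A square function involving the center of mass and rectifiability. arXiv:1910.13747.

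## Appendix

**THEOREM 7.1.** (Hutchinson, 1981) *Given contractions $f_i(x)=a_i+\rho_ix$ with $\sum_i\rho_i^s=1$, there is a unique nonempty compact set $S=\bigcup_if_i(S)$ and a unique probability measure $\mu=\sum_i\rho_i^s\,\mu\circ f_i^{-1}$. The support of $\mu$ is $S$. If the sets $f_i(S)$ are disjoint, then $\mu$ is $s$-regular and $\mu|_{S_w}=\rho_w^s\,\mu\circ f_w^{-1}$ for every word $w$.*

**THEOREM 7.2.** (Blackwell, 1948) *Let $(T_k)$ be a random walk from $0$ with positive steps of finite mean $\bar\tau$, whose step law is not concentrated on $\delta\mathbb Z$ for any $\delta>0$. Then for each $\ell>0$,*
$$\sum_{k\ge0}\mathbb P(T_k\in[x,x+\ell])\longrightarrow\ell/\bar\tau\qquad\text{as }x\to\infty.$$

**THEOREM 7.3.** (Paley–Zygmund inequality) *If $Z\ge0$ and $0<\mathbb EZ^2<\infty$, then*
$$\mathbb P(Z\ge\mathbb EZ/2)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}.$$
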